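\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,mathtools,bm,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Selection of Histories for Memory Kernel Inference\\ in Generalized Langevin Equations under L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
History-conditioned inference recovers the memory kernel of a generalized Langevin equation by restarting the dynamics from stored velocity histories. We ask which histories should be restarted, and determine the smallest error that any rule for choosing them can achieve. For the Euler--Maruyama model with $L$ time steps, a budget of $ML$ increments with $M\ge2$, and kernels of H\"older smoothness $s$, the minimax error under Brownian forcing has order $\max\{L^{-s},(ML\log M)^{-s/(2s+4)}\}$. Every rule fixed in advance has error at least of order $M^{-s/(2s+3)}$, however fine the grid. In particular, the cost of two trajectories suffices for consistent recovery on a fixed time interval, without any applied force. We prove this for the exact dynamics as well. With additive symmetric $\alpha$-stable jumps we find the minimax error for every $0<\alpha<2$; its form changes at $\alpha=1$. The optimal rules select among replicas either to write a pair of Golay codes into the velocity or to assemble a large initial step from jumps.
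\end{abstract}

\noindent\textbf{AMS subject classifications:} 45D05, 60G52, 60H10, 62G20, 62L05.

\noindent\textbf{Key words:} generalized Langevin equation; memory kernel; history-conditioned inference; sequential design; minimax rate.

\section{Introduction}
\label{sec:introduction}

Eliminating unresolved variables from a dynamical system leads to a generalized Langevin equation (GLE), in which a memory kernel couples the present force to past velocities~\cite{zwanzig,mori}. The kernel is commonly fitted to correlation functions~\cite{lei,langlu} or to the likelihood of observed trajectories~\cite{vroylandt}. Yang, Gao and Chen~\cite{ygc} recently proposed a different experiment for GLEs with Brownian and stable forcing. They store one reference trajectory of $L$ steps, restart the dynamics $M$ times from each of its initial segments, and estimate the memory force from the resulting increments. The kernel is then obtained from a Volterra equation. Their error bound is conditional on the reference trajectory and depends on the singular values of the matrix that this trajectory produces.

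An experimenter who can restart from a stored history has a further freedom. Each replica extends that history by one step, and any replica can be continued. We ask how accurately the kernel can be recovered when the histories are chosen in the best possible way, at the same cost and with no external force. The question is not covered by optimal input design, because the only available histories are those that the noise has actually produced.

Without selection, the known rates are governed by the total observation time. For the weight function of an affine stochastic delay equation observed for a time $\mathsf T$, Rei\ss~\cite{reiss} obtained the minimax rate $\mathsf T^{-s/(2s+3)}$. The same exponent appears in Laplace deconvolution with a smooth filter that does not vanish at the origin~\cite{apr}. When the total time is fixed, Girsanov's theorem rules out consistent estimation of the drift from ordinary trajectories, at any sampling frequency. For systems with a freely chosen input, minimax bounds for the impulse response are given in~\cite{goldenshluger,tu}. Tu et al.~\cite{tu} show that impulses are optimal under an energy constraint, whereas spread inputs are better under an amplitude constraint. Our two designs have a similar division. The use of Golay's complementary sequences~\cite{golay} to measure impulse responses is classical~\cite{foster}.

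Steering a simulation by choosing which replicas to continue is also an established idea. It underlies weighted ensemble and splitting methods~\cite{huberkim,cerou} and cascade selection molecular dynamics~\cite{harada}. The effect of choosing between two proposed steps of a random walk is analyzed in~\cite{choice}, and restart strategies for reaching rare states in~\cite{garcia}. In reinforcement learning, resets to visited states yield sample complexity guarantees under weaker assumptions~\cite{mhammedi}. We are not aware of earlier minimax results for estimating a memory kernel over such restart rules.

Our contributions are as follows.

\begin{itemize}
\item We determine the minimax error over all adaptive restart rules, up to constants, for every $M\ge2$, $L\ge2$, $s>0$ and $0<\alpha<2$ (Theorem~\ref{thm:main}). The result includes all logarithmic factors. For Brownian forcing we also determine it under a bound on the velocity (Theorem~\ref{thm:cap}).

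\item We show that selection reproduces any prescribed history with slope up to order $(L\log M)^{1/2}$, with uniform error of order $M^{-1/2}$ (Proposition~\ref{prop:tracking}). The rule uses no knowledge of the kernel or of the Brownian amplitude.

\item We prove lower bounds for all rules fixed in advance, including that of~\cite{ygc}, which show that the improvement requires adaptivity (Theorem~\ref{thm:prescribed}). For the exact GLE and fixed $M\ge2$, the minimax error has order $L^{-s/(2s+4)}$, while no rule fixed in advance is consistent (Theorem~\ref{thm:exact}).
\end{itemize}

Section~\ref{sec:preliminaries} defines the model and the admissible designs. Section~\ref{sec:method} constructs two designs and states the optimality results. Section~\ref{sec:comparison} compares the rates, and Section~\ref{sec:conclusions} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

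\section{Preliminaries}
\label{sec:preliminaries}

This section specifies the dynamics, the restart experiment, and the quantity that measures how informative a history is.

\subsection{Model formulation}

As in~\cite{ygc}, the velocity obeys
\begin{equation}
\dd v_t=\Big[F(v_t)-\int_0^t\gamma(t-r)v_r\,\dd r\Big]\dd t+\sigma(v_t)\,\dd W_t+\kappa\,\dd L_t^{(\alpha)},\qquad 0\le t\le T.
\label{eq:gle}
\end{equation}
Here $v_0\in\mathbb R$ is fixed, $\kappa\ge0$, $0<\alpha<2$, and the L\'evy process $L^{(\alpha)}$ is independent of $W$, with $\E\exp(\mathrm i\omega L_t^{(\alpha)})=\exp(-t|\omega|^\alpha)$. The force $F$ is known. We assume that $F$ and $\sigma$ are measurable and
\begin{equation}
|F(v)|\le C_F(1+|v|),\qquad 0<\sigma_-\le\sigma(v)\le\sigma_+.
\label{eq:assumptions}
\end{equation}
For $s,R>0$, put $p=\lceil s\rceil-1$. The kernel belongs to the class $\mathcal G$ of functions in $C^p([0,T])$ with $\max_{j\le p}\|\gamma^{(j)}\|_\infty\le R$ and $|\gamma^{(p)}(t)-\gamma^{(p)}(t')|\le R|t-t'|^{s-p}$.

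Let $L\ge2$, $h=T/L$ and $t_l=lh$. A \emph{history} is a vector $v=(v_0,\ldots,v_l)$. Its Volterra operator and drift are
\begin{equation}
(\V_vf)_l=h\sum_{j=0}^{l-1}f(t_{l-j})v_j,\qquad b_l=F(v_l)-(\V_v\gamma)_l.
\label{eq:volterra}
\end{equation}
A \emph{query} at a history with $l<L$ returns one \emph{replica} of the next increment,
\begin{equation}
\Delta v=hb_l+Z,\qquad Z=\sigma(v_l)\sqrt h\,\xi+J,
\label{eq:query}
\end{equation}
where $\xi\sim\mathcal N(0,1)$ and $J\sim\kappa L_h^{(\alpha)}$ are independent of each other and of the past. This is the Euler--Maruyama step that generates the ensembles in~\cite[Eq.~(4.2)]{ygc}. It is our observation model except in Theorem~\ref{thm:exact}, which treats Eq.~\eqref{eq:gle} itself.

\subsection{Restart designs and minimax error}

Initially only $(v_0)$ is stored. Each query is made at a stored history and adds $(v_0,\ldots,v_l,v_l+\Delta v)$ to the store. A \emph{design} with integer parameter $M\ge2$ makes at most $B=ML$ queries. It chooses the history $v^q$ for the $q$th query from the earlier answers and an independent random seed. The budget equals the cost of $M$ full trajectories.

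A design is \emph{prescribed} if the tree recording which query continues which is fixed in advance. Independent trajectories are an example. A prescribed design is a \emph{single-reference} design if all queried histories are initial segments of one history. The experiment of~\cite{ygc} is of this type, with $M+1$ in place of $M$.

Fix $T_0\in(0,T)$ and $\delta\in(0,1/2)$, and put $\tau=T-T_0$. The minimax error is
\begin{equation}
\mathcal R(M,L)=\inf\Big\{r>0:\ \sup_{\gamma\in\mathcal G}\Pp_\gamma\big(\|\widehat\gamma-\gamma\|_{L^2(0,T_0)}>r\big)\le\delta\ \text{ for some design and some }\widehat\gamma\Big\}.
\label{eq:risk}
\end{equation}
We write $\mathcal R_{\rm pre}$ and $\mathcal R_{\rm ref}$ when only prescribed or single-reference designs are allowed, and $\mathcal R_V$ when every queried history must satisfy $\max_j|v_j|\le V$. Positive constants, including those implicit in $\asymp$, may depend on $s,R,T,T_0,v_0,C_F,\sigma_\pm,\alpha,\kappa,\delta$. Unless stated otherwise, they do not depend on $M,L,V$ or $\gamma$.

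\subsection{Excitation of a history}
\label{subsec:excitation}

Extend a history $(v_0,\ldots,v_l)$ by zero to negative indices. For $1\le n\le L$, define
\begin{equation}
Q_n(v)=\sum_{k\ge1}\big(\osc_{I_k}v\big)^2,\qquad I_k=\{l-kn,\ldots,l-(k-1)n\},
\label{eq:excitation}
\end{equation}
where $\osc$ is the maximum minus the minimum. This quantity controls the information that a query carries about features of $\gamma$ of width $nh$. It is of order one along a typical trajectory. The levels relevant to selection are
\begin{equation}
\mathcal E_{\rm W}(n)=n\log M,\qquad
\mathcal E_{\rm J}(n)=M^{2/\alpha}H_n^2,\qquad
\mathcal E_{\rm V}(n)=\frac{V^2L}{n},\qquad
H_n=\sum_{j=1}^nj^{-1/\alpha}.
\label{eq:levels}
\end{equation}
They correspond to the Wiener noise, the jumps, and the velocity bound. For each of them, let $n_\bullet$ be the smallest positive integer $n$ such that
\begin{equation}
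(L/n)^{2s+3}\le M\mathcal E_\bullet(n).
\label{eq:balance}
\end{equation}
For $V\ge1$ we have $n_\bullet\le L$, and Eq.~\eqref{eq:balance} holds exactly when $n\ge n_\bullet$. The sum $H_n$ has order $1$, $\log(e+n)$ or $n^{1-1/\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Hence $L/n_\bullet\asymp\min\{L,N_\bullet\}$, where
\begin{equation}
N_{\rm W}=(ML\log M)^{\frac1{2s+4}},\qquad N_{\rm V}=(MV^2)^{\frac1{2s+2}},
\label{eq:NW}
\end{equation}
\begin{equation}
N_{\rm J}=
\begin{cases}
\big(M^{1+2/\alpha}\big)^{\frac1{2s+3}},&0<\alpha<1,\\[3pt]
\big[M^3\log^2\big(e+LM^{-3/(2s+3)}\big)\big]^{\frac1{2s+3}},&\alpha=1,\\[3pt]
\big(M^{1+2/\alpha}L^{2-2/\alpha}\big)^{\frac1{2s+5-2/\alpha}},&1<\alpha<2.
\end{cases}
\label{eq:NJ}
\end{equation}
If $\kappa=0$, we instead set $\mathcal E_{\rm J}=0$, $N_{\rm J}=0$ and $n_{\rm J}=\infty$.

\section{Proposed method}
\label{sec:method}

We first use selection to follow a target history and choose targets for which the Volterra equation can be inverted explicitly. A second design exploits the jumps. The last subsection states that the better of the two is minimax optimal.

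\subsection{Preparing a history by selection}
\label{subsec:tracking}

Let $u=(u_0,\ldots,u_{L_1})$ be a deterministic target with $u_0=0$ and $L_1\le L$. At each step $l<L_1$, draw replicas from the current history and continue the one whose endpoint is closest to $v_0+u_{l+1}$. The number of replicas depends on a constant $M_0\ge24$ fixed in the proof.

\paragraph{Large ensembles.} If $M\ge M_0$, draw $m$ replicas, where $m$ is the largest odd integer not exceeding $M/3$. Let $\overline{\Delta v}_l$ be their median.

\paragraph{Small ensembles.} If $M<M_0$, draw one replica and, independently with probability $\chi=\delta\tau/(20T)$, a second one. Let $\overline{\Delta v}_l$ be the first replica.

\medskip
In both cases the memory force is estimated by
\begin{equation}
\widehat y_l=F(v_l)-h^{-1}\overline{\Delta v}_l=(\V_v\gamma)_l-\zeta_l/h,
\label{eq:response}
\end{equation}
where $\zeta_l$ is the median noise or the noise of the first replica. Since $\widehat y_l$ is formed before the choice at step $l$, the variable $\zeta_l$ is conditionally symmetric. Selection therefore introduces no bias into Eq.~\eqref{eq:response}.

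\begin{proposition}[Preparation by selection]
\label{prop:tracking}
There are constants $M_0,c_0,C_0,h_0>0$ with the following property. If $h\le h_0$ and $\max_l|u_{l+1}-u_l|\le c_0\sqrt{h\log M}$, then for every $\gamma\in\mathcal G$ the selected history satisfies
\begin{equation}
\Pp_\gamma\Big(\max_{l\le L_1}|v_l-v_0-u_l|\le C_0M^{-1/2}\Big)\ge1-\delta/5.
\label{eq:tracking}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Selection thus acts like a feedback force of size $\sqrt{(\log M)/h}$, although every increment is generated by the unforced dynamics.

\subsection{Reconstruction from coded histories}
\label{subsec:coded}

Let $n\ge p+2$ satisfy $nh\le\tau/16$, and let $K$ be the largest power of two with $Knh\le\tau/4$. Starting from $\epsilon^{(1)}=\epsilon^{(2)}=(1)$, repeatedly replace the pair by the concatenations $(\epsilon^{(1)},\epsilon^{(2)})$ and $(\epsilon^{(1)},-\epsilon^{(2)})$. This gives Golay's sign sequences~\cite{golay}, indexed by $0\le k<K$. Extended by zero, they satisfy
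\begin{equation}
\sum_{i=1}^2\sum_k\epsilon_k^{(i)}\epsilon_{k+j}^{(i)}=2K\,\mathbf 1_{\{j=0\}},
\label{eq:golay}
\end{equation}
as follows from the parallelogram law for their generating polynomials.

Each sign is carried by a pulse $\psi(x)=x(1-x)P(x)$, where the polynomial $P$ of degree at most $p$ is determined by
\begin{equation}
\frac1n\sum_{j=0}^{n-1}\psi(j/n)f(j/n)=f(1)\qquad\text{for all polynomials $f$ of degree at most }p.
\label{eq:pulse}
\end{equation}
The Gram matrices of this system are positive definite for $n\ge p+2$ and have a positive definite limit. Thus $\|\psi\|_{C^1([0,1])}\le C$ uniformly in $n$. The targets are
\begin{equation}
u^{(i)}_{kn+j}=a\,\epsilon^{(i)}_k\psi(j/n)\quad(k\ge0,\ 0\le j<n),\qquad
a=c_1\min\big\{n\sqrt{h\log M},\,V\big\},
\label{eq:targets}
\end{equation}
for $i=1,2$, together with $u^{(0)}=0$. Without a velocity bound we take $V=\infty$ and $n_{\rm V}=1$. The constant $c_1$ is chosen so small that Proposition~\ref{prop:tracking} applies and $|u_l^{(i)}|\le V/2$.

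Put $L_0=n\lceil T_0/(nh)\rceil$ and $L_1=L_0+Kn+1$, so that $L_1h\le T-\tau/2$. Let $\widehat y^{(i)}$ denote the responses along the history that follows $u^{(i)}$. Correlating them with the codes gives
\begin{equation}
\widetilde\gamma_l=\frac1{2Kanh}\sum_{i=1}^2\sum_{k=0}^{K-1}\epsilon_k^{(i)}\big(\widehat y^{(i)}-\widehat y^{(0)}\big)_{l+(k+1)n},\qquad 1\le l\le L_0.
\label{eq:decoder}
\end{equation}
Algorithm~\ref{alg:coded} collects these steps.

\begin{algorithm}[!ht]
\caption{Coded design}
\label{alg:coded}
\begin{algorithmic}[1]
\STATE Set $n=\max\{n_{\rm W},n_{\rm V},p+2\}$. If $h>h_0$ or $nh>\tau/16$, return $\widehat\gamma=0$.
\STATE Follow $u^{(1)}$ and $u^{(2)}$ for $L_1$ steps as in Subsection~\ref{subsec:tracking}.
\STATE If $M\ge M_0$, follow $u^{(0)}$ as well. Otherwise set $\widehat y^{(0)}=0$.
\STATE If any of these queries would violate the budget or the velocity bound, stop and return $\widehat\gamma=0$.
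\STATE Compute Eq.~\eqref{eq:decoder}. On each interval $(t_{(k-1)n},t_{kn}]$, let $\widehat\gamma$ be the least-squares polynomial of degree at most $p$ fitted to the points $(t_l,\widetilde\gamma_l)$.
\end{algorithmic}
\end{algorithm}

\subsection{Reconstruction from selected jumps}
\label{subsec:step}

For $\kappa>0$, the $j$th largest of the $ML$ jump terms has size about $(M/j)^{1/\alpha}$. By spending a fixed fraction of the budget on the first $n$ steps, one can collect jumps of total size $M^{1/\alpha}H_n$ in a single history. The velocity then makes a large step within time $nh$, and the memory force records the response to it. For $\alpha<1$ a few jumps supply most of the step, while for $\alpha>1$ all $n$ selections contribute.

Algorithm~\ref{alg:step} implements this construction. It is used for $M\ge M_1$, where $M_1\ge M_0$ and the integer $r_0\ge p+2$ are constants fixed in the proof.

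\begin{algorithm}[!ht]
\caption{Step design}
\label{alg:step}
\begin{algorithmic}[1]
\STATE Set $n=n_{\rm J}$. If $r_0n>L-1$ or $h>\tau$, return $\widehat\gamma=0$.
\STATE For $0\le l<n$, draw $m'=\lfloor ML/(3n)\rfloor$ replicas and continue the largest.
\STATE For $n\le l\le L-2$, draw $m$ replicas and continue the median.
\STATE For $1\le l\le L-1$, draw $m$ new replicas at $(v_0,\ldots,v_l)$ and form $\widehat y_l$ from their median.
\STATE Divide $\{1,\ldots,L-1\}$ into blocks of between $r_0n$ and $2r_0n$ consecutive indices. Return a minimizer of $\sum_l(\widehat y_l-(\V_vf)_l)^2$ over functions $f$ that are polynomials of degree at most $p$ on each block.
\end{algorithmic}
\end{algorithm}

\subsection{Optimality and error analysis}
\label{subsec:optimality}

\paragraph{Limits on selection.}
Two facts give the lower bounds. No selection can raise $Q_n$ above the levels in Eq.~\eqref{eq:levels}, and bounded excitation limits the accuracy of every estimator. We write $X=O_{\Pp}(x)$ if for every $\eta>0$ there is a $C_\eta$ such that $\Pp_\gamma(X>C_\eta x)\le\eta$, uniformly in $M,L,n,\gamma$ and the design.

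\begin{proposition}[Available excitation]
\label{prop:excitation}
For $1\le n\le L$, every design satisfies
\begin{equation}
\max_qQ_n(v^q)=O_{\Pp}\big(\mathcal E_{\rm W}(n)+\mathcal E_{\rm J}(n)\big).
\label{eq:max_excitation}
\end{equation}
For a prescribed design, $h\sum_qQ_n(v^q)=O_{\Pp}(M^{2/\alpha})$. This improves to $O_{\Pp}(M)$ if, in addition, $\kappa=0$ or the design has a single reference.
\end{proposition}

\begin{proposition}[Excitation and error]
\label{prop:information}
Let $1\le n\le L$ and $\eta=(1/2-\delta)/4$. Suppose that a design satisfies $\Pp_\gamma(h\sum_qQ_n(v^q)>\mathcal I)\le\eta$ for all $\gamma\in\mathcal G$. Then every estimator based on it satisfies
\begin{equation}
\sup_{\gamma\in\mathcal G}\Pp_\gamma\Big(\|\widehat\gamma-\gamma\|_{L^2(0,T_0)}>c\min\big\{(nh)^s,\ \mathcal I^{-1/2}(nh)^{-3/2}\big\}\Big)>\delta.
\label{eq:information}
\end{equation}
\end{proposition}

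Both propositions are proved in Appendix~\ref{app:proofs}.

\paragraph{Minimax rates.}
The two designs attain the resulting bound.

\begin{theorem}[Optimal restart designs]
\label{thm:main}
Under Eq.~\eqref{eq:assumptions}, for every $s>0$, $0<\alpha<2$ and $\kappa\ge0$, uniformly in $M\ge2$ and $L\ge2$,
\begin{equation}
\mathcal R(M,L)\asymp\max\Big\{L^{-s},\ \min\big\{N_{\rm W}^{-s},N_{\rm J}^{-s}\big\}\Big\}.
\label{eq:main}
\end{equation}
For $\kappa=0$ the inner minimum is $N_{\rm W}^{-s}=(ML\log M)^{-s/(2s+4)}$. The rate is attained by Algorithm~\ref{alg:step} if $M\ge M_1$ and $n_{\rm J}<n_{\rm W}$, and by Algorithm~\ref{alg:coded} otherwise.
\end{theorem}

\begin{theorem}[Prescribed designs]
\label{thm:prescribed}
Under the same assumptions, for every $L\ge2$,
\begin{equation}
\mathcal R_{\rm ref}(M,L)\ge cM^{-\frac s{2s+3}},\qquad
\mathcal R_{\rm pre}(M,L)\ge
\begin{cases}
cM^{-\frac s{2s+3}},&\kappa=0,\\
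cM^{-\frac2\alpha\cdot\frac s{2s+3}},&\kappa>0.
\end{cases}
\label{eq:prescribed}
\end{equation}
\end{theorem}

The optimal histories can reach large velocities. Part of the gain survives when these are forbidden.

\begin{theorem}[Bounded velocities]
\label{thm:cap}
There is a constant $V_0$ such that, for all $V\ge V_0$, $M\ge2$ and $L\ge2$,
\begin{equation}
\mathcal R_V(M,L)\le C\max\Big\{L^{-s},\ (ML\log M)^{-\frac s{2s+4}},\ (MV^2)^{-\frac s{2s+2}}\Big\}.
\label{eq:cap}
\end{equation}
The reverse inequality holds, with another constant, if $\kappa=0$ or $N_{\rm V}\le N_{\rm W}$.
\end{theorem}
\begin{proof}[Proofs of Theorems~\ref{thm:main}--\ref{thm:cap}]
See Appendix~\ref{app:proofs}.
\end{proof}

\paragraph{Exact dynamics.}
Suppose now that a query continues a stored path on $[0,t_l]$ by solving Eq.~\eqref{eq:gle} on $[t_l,t_{l+1}]$ with new noise, and returns the whole segment. A design then simulates the GLE for a total time of at most $MT$. Denote the corresponding minimax errors by $\mathcal R^{\rm ex}$ and $\mathcal R^{\rm ex}_{\rm pre}$.

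\begin{theorem}[Recovery from a fixed amount of simulated time]
\label{thm:exact}
Assume Eq.~\eqref{eq:assumptions}, let $F$ and $\sigma$ be globally Lipschitz, and fix $M\ge2$. For all sufficiently large $L$, with constants that may depend on $M$,
\begin{equation}
\mathcal R^{\rm ex}(M,L)\asymp L^{-\frac s{2s+4}},\qquad \mathcal R^{\rm ex}_{\rm pre}(M,L)\ge c.
\label{eq:exact}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

This is consistent with Girsanov's theorem. The laws of the data under two kernels are equivalent for each $L$, but the selected histories change with $L$, and the information they carry is unbounded.

\section{Comparison of designs}
\label{sec:comparison}

This section evaluates the theorems in several regimes. The comparisons concern proved rates; no simulations are reported.

\paragraph{Brownian forcing.}
A prescribed design resolves at most about $N_0=M^{1/(2s+3)}$ features of the kernel. The optimal design resolves $\min\{L,N_{\rm W}\}$, and
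\begin{equation}
N_{\rm W}/N_0=(L\log M/N_0)^{1/(2s+4)}.
\end{equation}
Selection therefore improves the order of the error whenever $L/N_0\to\infty$. Otherwise the grid already limits the resolution.

\paragraph{Brownian--L\'evy forcing.}
Since $H_n\ge1$, Theorem~\ref{thm:main} gives $\mathcal R\le C\max\{L^{-s},M^{-(1+2/\alpha)s/(2s+3)}\}$ for $\kappa>0$. On sufficiently fine grids this decays faster than $M^{-1/2}$ whenever $s>3\alpha/4$. For bounded $M$, the jumps do not change the rate.

\paragraph{Comparable $M$ and $L$.}
The representative experiments in~\cite{ygc} use $M=2000$, $L=3000$ and $\alpha=1.6$. Table~\ref{tab:rates} lists the rates in the corresponding regime $M\asymp L\asymp B^{1/2}$ for $s=2$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Design&Type of result&$\kappa=0$&$\kappa>0$, $\alpha=1.6$\\
\midrule
Single reference&lower bound&$B^{-1/7}$&$B^{-1/7}$\\
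Any prescribed tree&lower bound&$B^{-1/7}$&$B^{-5/28}$\\
Adaptive, fixed velocity bound&minimax rate&$B^{-1/6}$&$B^{-1/6}$\\
Adaptive&minimax rate&$(B\log B)^{-1/4}$&$B^{-12/31}$\\
\bottomrule
\end{tabular}
\caption{Kernel error in terms of the number $B$ of simulated increments, for $s=2$ and $M\asymp L$.}
\label{tab:rates}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

The ability to restart from stored histories allows the experimenter to shape the Volterra operator that must be inverted. We have determined the best accuracy available from this freedom. Brownian fluctuations are best used to write complementary codes into two histories, and stable jumps are best concentrated in one initial step. No rule improves on the better of these constructions by more than a constant factor.

The designs require exact restarts and are tuned to the model constants, including $s$ and $\alpha$, although they do not use the function $\sigma$. The constants in the bounds are not optimized. Assumption~\eqref{eq:assumptions} excludes two examples in~\cite{ygc}, the amplitude $0.5(1+\cos v)$ and the cubic force. We have not determined the rate for $T_0=T$, for the exact dynamics with growing $M$, or under a velocity bound when $\kappa>0$ and $N_{\rm V}>N_{\rm W}$.

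\appendix
\section{Proofs}
\label{app:proofs}

All estimates are uniform in $\gamma\in\mathcal G$. In the upper bounds, ``with high probability'' means outside an event of probability at most $\delta/10$. Each design involves fewer than ten such events.

\paragraph{Standard facts.}
We use the following results.
\begin{enumerate}
\item[(F1)] The jump term satisfies $\Pp(|J|>x)\le Chx^{-\alpha}$ for $x>0$. If $\kappa>0$, then $\Pp(J>x)\ge chx^{-\alpha}$ for $x\ge h^{1/\alpha}$. Moreover, $J$ has the law of $\sqrt\Theta\,\xi'$, where $\xi'$ is standard normal and independent of $\Theta\ge0$, and $\E e^{-\lambda\Theta}=\exp(-h\kappa^\alpha(2\lambda)^{\alpha/2})$~\cite[Chapter~1]{st}.
\item[(F2)] For the order statistics of $B$ independent uniform variables on $[0,1]$ and $0<\eta<1$, one has $\Pp(U_{(j)}\ge\eta j/B\text{ for all }j)=1-\eta$~\cite{daniels}.
\item[(F3)] The order statistics $(E_{(k)})_{k\le n}$ of $n$ independent standard exponential variables have the joint law of $(\sum_{i\le k}E_i'/(n-i+1))_{k\le n}$, with $E_i'$ independent standard exponential~\cite{renyi}.
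\end{enumerate}
Along any history, let $Z_i$ be the noise in its $i$th increment and put $\mathcal Z_j=\sum_{0\le i<j}Z_i$. Then $v_j=v_0+h\sum_{i<j}b_i+\mathcal Z_j$ for $j\ge0$. Assumption~\eqref{eq:assumptions} and the discrete Gronwall inequality give
\begin{equation}
|b_l|\le C\big(1+\max_{j\le l}|v_j|\big)\le C'\big(1+\max_{j\le l}|\mathcal Z_j|\big).
\label{eq:gronwall}
\end{equation}

\paragraph{Noise estimates.}
Condition on the past. The variable $J/\sqrt h$ is stable with scale $\kappa h^{1/\alpha-1/2}\le C$, so it lies in $[-1,1]$ with probability at least $c$. Therefore $Z/\sqrt h$ has a symmetric density $f_Z$, and
\begin{equation}
f_Z(y)\ge c\exp(-y^2/\sigma_-^2),\qquad \Pp(|Z|>t\sqrt h)\le Ct^{-\alpha}.
\label{eq:density}
\end{equation}
Let $\pi_t=\Pp(Z>t\sqrt h)$ for $t>0$. By Eq.~\eqref{eq:density},
\[
4\pi_t(1-\pi_t)\le\min\{1-c\min(t,1)^2,\ Ct^{-\alpha}\}\le(1+t^2)^{-c'}.
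\]
Chernoff's bound for the median $\zeta$ of $m$ copies gives $\Pp(|\zeta|>t\sqrt h)\le2(1+t^2)^{-c'm/2}$. Since $m\ge M/4$, integration yields, for $M\ge M_0$ with $M_0$ large,
\begin{equation}
\E[\zeta\mid\text{past}]=0,\qquad \E[\zeta^2\mid\text{past}]\le Ch/M.
\label{eq:median}
\end{equation}

For $M<M_0$, at most $4L$ replicas are involved. In the analysis we replace each $J$ by $J\mathbf 1_{\{|J|\le\Lambda\}}$. By (F1), a sufficiently large constant $\Lambda$ leaves the run unchanged with high probability. The truncated noise is symmetric and has conditional variance at most $Ch$. Hence Eq.~\eqref{eq:median} also holds for small ensembles in the truncated run, which we use from now on.

\begin{proof}[Proof of Proposition~\ref{prop:tracking}]
Let $\mathcal F_l$ contain everything before step $l$. Put $e_l=v_l-v_0-u_l$ and $d_l=hb_l-(u_{l+1}-u_l)$. If $Z_{l,i}$ are the noises of the replicas, then $|e_{l+1}|=\min_i|e_l+d_l+Z_{l,i}|$. We construct $\theta\asymp\sqrt{h\log M}$ and $\mathcal F_{l+1}$-measurable variables $X_l$ and $D_l\ge0$ such that
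\begin{gather}
\E[X_l\mid\mathcal F_l]\le0,\qquad \Var(X_l\mid\mathcal F_l)+\E[D_l^2\mid\mathcal F_l]\le Ch/M,
\label{eq:XD}\\
|d_l|\le\theta\quad\Longrightarrow\quad|e_{l+1}|\le\max\{|e_l|+X_l,\ D_l\}.
\label{eq:recursion}
\end{gather}

For large ensembles, take $\theta=\frac14\sigma_-\sqrt{h\log M}$. Let $z_l$ be the point of $[-2\theta,2\theta]$ closest to $-e_l-d_l$, and set $D_l=\min_i|Z_{l,i}-z_l|$ and $X_l=D_l-\theta$. If $|d_l|\le\theta$, then $|e_{l+1}|\le(|e_l|-\theta)_++D_l$, which is Eq.~\eqref{eq:recursion}. By Eq.~\eqref{eq:density}, $f_Z\ge cM^{-1/2}$ within distance one of $z_l/\sqrt h$. Thus
\[
\Pp(D_l>t\sqrt h\mid\mathcal F_l)\le\exp\big(-c\sqrt M\min(t,1)\big).
\]
For $t\ge M$ and $M_0$ large, the same probability is at most $(Ct^{-\alpha})^m\le t^{-3}$. Integrating over $(0,1)$, $(1,M)$ and $(M,\infty)$ gives $\E[D_l^2\mid\mathcal F_l]\le Ch/M$. This is at most $\theta^2$ for large $M_0$, so Eq.~\eqref{eq:XD} holds.

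For small ensembles, take $\theta=\chi\sigma_-\sqrt h/2$ and let $\varsigma_l\in\{-1,1\}$ be the sign of $e_l$, with $\varsigma_l=1$ if $e_l=0$. Set
\[
X_l=\theta+\min_i\varsigma_lZ_{l,i},\qquad D_l=\theta+\max_i|Z_{l,i}|.
\]
If $|d_l|\le\theta$, the replica attaining the minimum satisfies $-D_l\le\varsigma_l(e_l+d_l+Z_{l,i})\le|e_l|+X_l$. This proves Eq.~\eqref{eq:recursion}. Averaging out the centered jump terms by Jensen's inequality gives
\[
\E[X_l\mid\mathcal F_l]=\theta-\frac\chi2\E\big[|Z_{l,1}-Z_{l,2}|\,\big|\,\mathcal F_l\big]\le\theta-\chi\sigma_-\sqrt{h/\pi}\le0.
\]
The second part of Eq.~\eqref{eq:XD} holds because $M<M_0$.

In both cases define
\[
\Xi=\Big(\sum_lD_l^2\Big)^{1/2}+2\max_k\Big|\sum_{l\le k}\big(X_l-\E[X_l\mid\mathcal F_l]\big)\Big|.
\]
Doob's inequality gives $\E\Xi^2\le C/M$, so $\Xi\le C_0M^{-1/2}$ with high probability. Work on this event, and suppose that $|d_j|\le\theta$ for all $j<l$. Iterating Eq.~\eqref{eq:recursion} from $e_0=0$ bounds each $|e_j|$, $j\le l$, by $\max_kD_k$ plus a sum of consecutive $X_k$, and hence by $\Xi$. Since $|u_j|\le Lc_0\sqrt{h\log M}$, Eq.~\eqref{eq:gronwall} gives
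\[
|d_l|\le Ch(1+C_0)+(CT+1)c_0\sqrt{h\log M}\le\theta
\]
when $c_0$ and $h_0$ are small. Induction on $l$ proves Eq.~\eqref{eq:tracking}.
\end{proof}

\paragraph{Piecewise polynomials.}
Divide $\{1,\ldots,\ell\}$ into blocks of between $n$ and $2n$ consecutive indices, where $n\ge p+2$. The block $\{j+1,\ldots,j+k\}$ corresponds to the interval $(t_j,t_{j+k}]$. Let $\mathcal S$ be the space of functions that are polynomials of degree at most $p$ on each interval. Write $\|f\|_h^2=h\sum_{l=1}^{\ell}f(t_l)^2$, and let $\Pi$ be the associated orthogonal projection onto $\mathcal S$. Let $(\V_1f)_l=h\sum_{i=1}^{l}f(t_i)$. For $f\in\mathcal S$ and $\rho\perp\mathcal S$,
\begin{gather}
\|\gamma-\Pi\gamma\|_h\le C(nh)^s,\qquad
\|f-\gamma\|_{L^2(0,t_\ell)}\le C\big(\|f-\Pi\gamma\|_h+(nh)^s\big),
\label{eq:approximation}\\
\|\V_1f\|_h\ge cnh\|f\|_h,\qquad\|\V_1\rho\|_h\le2nh\|\rho\|_h.
\label{eq:inverse}
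\end{gather}
Indeed, for $k\ge p+2$, the expressions $(k^{-1}\sum_{i=1}^kG(i/k)^2)^{1/2}$ are norms on polynomials of degree at most $p+1$ and converge to the $L^2$ norm. They are therefore equivalent to the $L^2$ and $C^1$ norms on $[0,1]$, uniformly in $k$. Comparison with the piecewise Taylor polynomial of $\gamma$ gives Eq.~\eqref{eq:approximation}. On a block, $(\V_1f)_{j+i}=G(i/k)$ for $0\le i\le k$ with such a polynomial $G$, and $h|f(t_{j+i})|\le\|G'\|_\infty/k$. This gives the first inequality in Eq.~\eqref{eq:inverse}. The second follows from Cauchy--Schwarz, because $\rho$ sums to zero on each block.

\paragraph{Error of the coded design.}
We show that Algorithm~\ref{alg:coded} has error at most $C(nh)^s$ with probability at least $1-\delta$, provided $V\ge V_0=\max\{1,2(|v_0|+C_0)\}$. If it stops in its first line, then $nh\ge c$ and the claim is trivial. Otherwise consider the run without the stopping rule in line~4.

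By Proposition~\ref{prop:tracking}, we may assume that all tracking errors $e^{(i)}$ are bounded by $C_0M^{-1/2}$. All queried velocities are then bounded by $|v_0|+V/2+C_0\le V$. Large ensembles use at most $3mL_1\le ML$ queries. Small ensembles use $2L_1$ first replicas, which leaves at least $2(L-L_1)\ge\tau L/T$ queries. The expected number of second replicas is at most $2L\chi$, so the budget is exceeded with probability at most $2\chi T/\tau=\delta/10$. Outside these exceptional events, line~4 is not invoked.

By Eq.~\eqref{eq:response},
\begin{equation}
\widehat y^{(i)}-\widehat y^{(0)}=\V_{u^{(i)}}\gamma+r^{(i)}-h^{-1}\big(\zeta^{(i)}-\zeta^{(0)}\big),\qquad\max_l|r_l^{(i)}|\le CM^{-1/2}.
\label{eq:decomposition}
\end{equation}
Here $r^{(i)}=\V_{e^{(i)}-e^{(0)}}\gamma$ for large ensembles. For small ensembles, $\zeta^{(0)}=0$ and $r^{(i)}=\V_{v_0+e^{(i)}}\gamma$, and the bound uses $M<M_0$. We insert the three terms into Eq.~\eqref{eq:decoder}.

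Put $\gamma_j=\gamma(t_j)$ for $j\ge1$, $\gamma_j=0$ for $j\le0$, and $g_l=h\sum_{j=0}^{n-1}\psi(j/n)\gamma_{l-j}$. Then $(\V_{u^{(i)}}\gamma)_l=a\sum_k\epsilon_k^{(i)}g_{l-kn}$. By Eqs.~\eqref{eq:golay} and~\eqref{eq:pulse} and Taylor's formula, the first term contributes
\begin{equation}
\frac{g_{l+n}}{nh}=\frac1n\sum_{j=0}^{n-1}\psi(j/n)\,\gamma\big(t_l+(1-j/n)nh\big)=\gamma(t_l)+O\big((nh)^s\big).
\label{eq:decoded}
\end{equation}
The second term contributes at most $CM^{-1/2}/(anh)$ at every $l$.

Let $\nu$ be the contribution of the third term. Choose an orthonormal basis of $(\mathcal S,\|\cdot\|_h)$ whose elements $\phi$ are each supported on one block of $n$ indices. The coefficient $2Kanh\langle\nu,\phi\rangle_h$ is a signed sum of at most four expressions
\[
\sum_{l,k}\phi(t_l)\epsilon_k^{(i)}\zeta^{(i')}_{l+(k+1)n}.
\]
The indices $l+(k+1)n$ in such an expression are distinct, and the weights are deterministic. By Eq.~\eqref{eq:median}, the summands are martingale differences and the second moment is at most $CK/M$. Since $Knh>\tau/8$, we have $\dim\mathcal S\le CK$, and hence $\E\|\Pi\nu\|_h^2\le C/(M(anh)^2)$. Markov's inequality and Eq.~\eqref{eq:approximation} now give
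\begin{equation}
\|\widehat\gamma-\gamma\|_{L^2(0,T_0)}^2\le C(nh)^{2s}+\frac C{M(anh)^2}
\le C(nh)^{2s}+\frac{C'(L/n)^3}{M\min\{\mathcal E_{\rm W}(n),\mathcal E_{\rm V}(n)\}}\le C''(nh)^{2s}.
\label{eq:coded_bound}
\end{equation}
The last two steps use Eqs.~\eqref{eq:targets} and~\eqref{eq:balance}.

\paragraph{Error of the step design.}
Assume $\kappa>0$, $M\ge M_1$ and $n=n_{\rm J}<n_{\rm W}$. We prove the bound $C(nh)^s$ for Algorithm~\ref{alg:step}. It is again trivial if the algorithm stops in its first line.

We begin with the height of the step. Equation~\eqref{eq:balance} gives $\mathcal E_{\rm W}(n)<\mathcal E_{\rm J}(n)$. Since $H_n^2\le Cn^\vartheta$ for some $\vartheta<1$, it follows that $n\le CM^C$. Also $m'\ge M/4$ and $m'nh\ge MT/4$. For $j<n$, the selected noise $Z_j$ is a maximum of $m'$ copies. Its conditional distribution function $\Psi_j$ is continuous. By (F1) and the symmetry of $\xi$,
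\[
\Psi_j(x)\le\exp(-cm'hx^{-\alpha})\qquad(x\ge h^{1/\alpha}).
\]
In particular, $Z_j\ge h^{1/\alpha}$ for all $j<n$ except with probability $ne^{-cm'}$, which is at most $\delta/10$ for large $M_1$. The variables $E_j=-\log\Psi_j(Z_j)$ are independent standard exponentials, and on this event $Z_j\ge(cm'h/E_j)^{1/\alpha}$. By (F3) and the almost sure finiteness of $\sup_kk^{-1}\sum_{i\le k}E_i'$, with high probability $E_{(k)}\le Ck/n$ for all $k\le\lceil n/2\rceil$. Consequently
\begin{equation}
A:=\sum_{j<n}Z_j\ge c\sum_{k\le\lceil n/2\rceil}(M/k)^{1/\alpha}\ge\frac c2\,\mathcal E_{\rm J}(n)^{1/2}.
\label{eq:height}
\end{equation}
For large $M_1$ this gives $A\ge2|v_0|+1$. Together with Eq.~\eqref{eq:balance}, it also gives $M^{-1/2}\le CAnh$.

For $j\ge n$ the selected noises are medians. By Eq.~\eqref{eq:median} and Doob's inequality, their partial sums are bounded by $CM^{-1/2}$ with high probability. Hence
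\[
v_j=(v_0+A)+h\sum_{i<j}b_i+e_j,\qquad e_j=\mathcal Z_j-A,\qquad h\sum_j|e_j|\le Anh+CM^{-1/2}\le CAnh,
\]
and $|b_i|\le CA$ by Eq.~\eqref{eq:gronwall}. Interchanging sums gives the factorization
\begin{equation}
\V_v=(v_0+A)(\mathrm{Id}+\mathcal K)\V_1+\V_e,\qquad
(\mathcal Kg)_l=\frac h{v_0+A}\sum_{i=0}^{l-2}b_i\,g_{l-1-i}.
\label{eq:factorization}
\end{equation}
The convolution $\mathcal K$ is strictly lower triangular, with entries bounded by $Ch$. Young's inequality gives $\|\mathcal K^j\|\le(Ch)^j\binom Lj\le(CT)^j/j!$, so $\|(\mathrm{Id}+\mathcal K)^{\pm1}\|\le e^{CT}$. It also gives $\|\V_e\|\le CAnh$.

Apply Eq.~\eqref{eq:inverse} with $r_0n$ in place of $n$. For $f\in\mathcal S$ we obtain $\|\V_vf\|_h\ge(cr_0-C)Anh\|f\|_h$, where $c$ and $C$ do not depend on $r_0$. Fix $r_0$ with $cr_0-C\ge1$. Then
\begin{equation}
\|\V_vf\|_h\ge Anh\|f\|_h\quad(f\in\mathcal S),\qquad
\|\V_v\rho\|_h\le CAnh\|\rho\|_h\quad(\rho\perp\mathcal S).
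\label{eq:coercivity}
\end{equation}
Let $\Pi_v$ be the orthogonal projection onto $\V_v\mathcal S$, let $\rho=\gamma-\Pi\gamma$, and let $\zeta$ consist of the median noises in line~4. The least-squares solution satisfies
\[
\V_v(\widehat\gamma-\Pi\gamma)=\Pi_v(\V_v\rho-\zeta/h).
\]
Given $v$, the entries of $\zeta$ are independent and satisfy Eq.~\eqref{eq:median}. Thus $\E[\|\Pi_v\zeta/h\|_h^2\mid v]\le C\dim\mathcal S/M\le C/(Mnh)$. Combining Markov's inequality with Eqs.~\eqref{eq:approximation}, \eqref{eq:coercivity}, \eqref{eq:height} and~\eqref{eq:balance} yields
\begin{equation}
\|\widehat\gamma-\gamma\|_{L^2(0,T_0)}^2\le C(nh)^{2s}+\frac C{MA^2(nh)^3}\le C'(nh)^{2s}.
\label{eq:step_bound}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:excitation}]
For a stored history put $Y_k=\osc_{I_k}\mathcal Z$, with $\mathcal Z_j=0$ for $j\le0$. At most $2L/n$ windows contain a nonnegative index. By Eq.~\eqref{eq:gronwall}, each of them satisfies
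\[
\osc_{I_k}v\le Y_k+Cnh\Big(1+\sum_jY_j\Big),
\]
with an additional $|v_0|$ for the one window that contains both $-1$ and $0$. Cauchy--Schwarz gives
\begin{equation}
Q_n(v)\le C\Big(1+\sum_kY_k^2\Big).
\label{eq:QY}
\end{equation}

Attach independent pairs $(\xi_q,J_q)$, $q\le B$, to the queries. A history contains at most $L$ of these pairs, and its windows divide them into disjoint groups of size at most $n$. We bound all such arrangements simultaneously. By Cauchy--Schwarz, the Gaussian terms contribute to $\sum_kY_k^2$ at most
\[
Cnh\sum_{q\text{ in the history}}\xi_q^2\le Cnh\Big(4L\log M+\sum_{q\le B}(\xi_q^2-4\log M)_+\Big).
\]
Since $x_+\le4e^{x/4}$, each summand on the right has mean at most $4\sqrt2/M$. The right side is therefore $O_{\Pp}(n\log M)$.

For $\kappa>0$, let $J_1^*\ge J_2^*\ge\cdots$ be the ordered values of $|J_q|$. By (F1) and (F2), with probability at least $1-\eta$,
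\[
J_j^*\le\big(ChB/(\eta j)\big)^{1/\alpha}=C_\eta(M/j)^{1/\alpha}\qquad\text{for all }j.
\]
For any arrangement and any $k$, the $k$ largest group sums of $|J_q|$ total at most $C_\eta\sum_{j\le kn}(M/j)^{1/\alpha}$. Weak majorization of nonnegative sequences implies the corresponding inequality for sums of squares. Hence the jumps contribute at most
\[
C_\eta M^{2/\alpha}\sum_{k\ge0}\Big(\sum_{kn<j\le(k+1)n}j^{-1/\alpha}\Big)^2
\le C_\eta M^{2/\alpha}\Big(H_n^2+n^{2-2/\alpha}\sum_{k\ge1}k^{-2/\alpha}\Big)\le C_\eta'\,\mathcal E_{\rm J}(n).
\]
Here we used $\alpha<2$ and $n^{1-1/\alpha}\le H_n$. This proves Eq.~\eqref{eq:max_excitation}.

For a prescribed design, write $J_q=\sqrt{\Theta_q}\,\xi_q'$ as in (F1) and condition on all $\Theta_q$. Along each branch of the fixed tree, $\mathcal Z$ is a martingale whose increments have conditional variances at most $\sigma_+^2h+\Theta_q$. Let $w_q/h$ be the number of queries made at histories that contain the $q$th increment. Doob's inequality and Eq.~\eqref{eq:QY} give
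\[
\E\Big[h\sum_qQ_n(v^q)\,\Big|\,(\Theta_q)\Big]\le C\Big(M+\sum_qw_q\Theta_q\Big).
\]
The last sum vanishes if $\kappa=0$. Otherwise it has the law of $(h\sum_qw_q^{\alpha/2})^{2/\alpha}$ times a fixed positive stable variable. Since $\sum_qw_q\le BT$, Jensen's inequality gives $h\sum_qw_q^{\alpha/2}\le hBT^{\alpha/2}=CM$. For a single reference, at most $L$ weights are nonzero and each is at most $MT$, so $h\sum_qw_q^{\alpha/2}\le CM^{\alpha/2}$. The conditional Markov inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:information}]
We use Assouad's method~\cite{tsybakov}, with divergences averaged over the coordinates as in lower bounds for adaptive sensing~\cite{acd}. Choose $\varphi\in C^\infty(\mathbb R)$ supported in $[0,1]$, with $\varphi(1-x)=-\varphi(x)$ and $0<\varphi\le1$ on $(0,1/2)$. Set
\[
N=\max\{1,\lfloor T_0/(nh)\rfloor\},\qquad\varphi_k(t)=\varphi\Big(\frac t{nh}-k+1\Big),\qquad
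\gamma_\omega=\beta\sum_{k=1}^N\omega_k\varphi_k,\quad\omega\in\{0,1\}^N.
\]
Then $N\asymp1/(nh)$ and $\|\varphi_k\|^2_{L^2(0,T_0)}\ge cnh$. All $\gamma_\omega$ belong to $\mathcal G$ if $\beta\le c(nh)^s$. The grid values of $\varphi_k$ sum to zero, so every history $(v_0,\ldots,v_l)$ satisfies
\begin{equation}
|(\V_v\varphi_k)_l|\le nh\,\osc_{I_k}v,\qquad\sum_k(\V_v\varphi_k)_l^2\le(nh)^2Q_n(v).
\label{eq:sensitivity}
\end{equation}

Stop the design just before $h\sum_qQ_n(v^q)$ would exceed $\mathcal I$, and return zero in that case. This rule depends only on the data and changes the output with probability at most $\eta$. Let $\Pp_\omega$ be the law of the stopped experiment, including its seed, and let $\omega^k$ be $\omega$ with its $k$th coordinate changed.

This change shifts the answer to a query by $\pm h\beta(\V_v\varphi_k)_l$. Adding the independent variable $J$ cannot increase the Kullback--Leibler divergence. The conditional divergence for one query is therefore at most $h\beta^2(\V_v\varphi_k)_l^2/(2\sigma_-^2)$. The chain rule and Eq.~\eqref{eq:sensitivity} give
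\[
\frac1N\sum_{k=1}^N\mathrm{KL}(\Pp_\omega,\Pp_{\omega^k})\le\frac{\beta^2(nh)^2\mathcal I}{2\sigma_-^2N}\le C\beta^2(nh)^3\mathcal I.
\]
Take $\beta$ to be a small multiple of the minimum in Eq.~\eqref{eq:information}. By the inequalities of Pinsker and Jensen, the total variation distances between $\Pp_\omega$ and $\Pp_{\omega^k}$ then average to at most $\eta$.

Let $\widehat\omega$ minimize $\|\widehat\gamma-\gamma_{\widehat\omega}\|_{L^2(0,T_0)}$, and let $d\in[0,1]$ be the fraction of its coordinates that differ from $\omega$. For uniformly distributed $\omega$, the two-point testing bound in each coordinate gives $\E d\ge(1-\eta)/2$. Thus $d>\eta$ with probability at least $1/2-3\eta/2$. On this event,
\[
\|\widehat\gamma-\gamma_\omega\|_{L^2(0,T_0)}\ge\tfrac12\|\gamma_{\widehat\omega}-\gamma_\omega\|_{L^2(0,T_0)}>c\beta.
\]
For the original design the probability is at least $1/2-5\eta/2>\delta$.
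\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $n_*=\min\{n_{\rm W},n_{\rm J}\}$. By Subsection~\ref{subsec:excitation}, the claim is $\mathcal R\asymp(n_*h)^s$.

If $n_{\rm W}\le n_{\rm J}$, the upper bound is Eq.~\eqref{eq:coded_bound}. If $n_{\rm J}<n_{\rm W}$ and $M\ge M_1$, it is Eq.~\eqref{eq:step_bound}. If $M<M_1$, then $H_n\le2\sqrt n$ gives $\mathcal E_{\rm J}\le C\mathcal E_{\rm W}$. Hence $n_{\rm W}\le Cn_{\rm J}$, and Eq.~\eqref{eq:coded_bound} applies again.

For the lower bound, the kernels $0$ and $ch^s\sin(\pi t/h)$ belong to $\mathcal G$, agree on the grid, and are at distance at least $c'h^s$ in $L^2(0,T_0)$. Since $\delta<1/2$,
\begin{equation}
\mathcal R\ge ch^s.
\label{eq:floor}
\end{equation}
This settles the case $n_*=1$. Otherwise take $n=n_*-1$, for which Eq.~\eqref{eq:balance} fails for both $\mathcal E_{\rm W}$ and $\mathcal E_{\rm J}$. Since $hB=MT$, Proposition~\ref{prop:excitation} shows that every design satisfies the hypothesis of Proposition~\ref{prop:information} with $\mathcal I=C(nh)^{-2s-3}$. Therefore $\mathcal R\ge c(nh)^s\ge c2^{-s}(n_*h)^s$.
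\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prescribed}]
By Proposition~\ref{prop:excitation}, we may take $\mathcal I=C\mathcal I_0$, where $\mathcal I_0$ is $M$ or $M^{2/\alpha}$ according to the case. Put $x=L\mathcal I_0^{-1/(2s+3)}$. If $x\ge1$, apply Proposition~\ref{prop:information} with $n=\lfloor x\rfloor$. If $x<1$, use Eq.~\eqref{eq:floor}. Both give the lower bound $c\mathcal I_0^{-s/(2s+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The upper bound is Eq.~\eqref{eq:coded_bound}. Every admissible history has $Q_n\le(2L/n)(2V)^2=8\mathcal E_{\rm V}(n)$. Proposition~\ref{prop:information} with $n=n_{\rm V}-1$, or Eq.~\eqref{eq:floor} if $n_{\rm V}=1$, gives $\mathcal R_V\ge c\max\{L^{-s},N_{\rm V}^{-s}\}$. This suffices when $N_{\rm V}\le N_{\rm W}$. When $\kappa=0$, combine it with $\mathcal R_V\ge\mathcal R$ and Theorem~\ref{thm:main}.
\end{proof}

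\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $Z(\cdot)$ be the integral of the noise terms in Eq.~\eqref{eq:gle} along one queried segment. Write $Z$ for its final value and $Z^*=\sup|Z(\cdot)|$. The total simulated time is bounded. Deleting the jumps larger than a sufficiently large constant $\Lambda$ therefore changes a run with arbitrarily small probability. After this deletion, $Z(\cdot)$ is a martingale and $\E[(Z^*)^2\mid\text{past}]\le Ch$.

For the upper bound, use Algorithm~\ref{alg:coded} with $M=2$, so that $nh\asymp h^{1/(2s+4)}$. In Eq.~\eqref{eq:response}, replace $F(v_l)$ by the time average of $F(v_t)$ over the first replica. We check the tracking argument for the truncated run.

The Brownian part $G$ of $Z$ has conditional moments $\E G^2\ge\sigma_-^2h$ and $\E G^4\le Ch^2$, so H\"older's inequality gives $\E|G|\ge c\sqrt h$. Splitting the jump part at size $\varepsilon$ bounds its first absolute moment by $C(h\varepsilon^{2-\alpha})^{1/2}+C_\varepsilon h$. Thus, for small $h$, two conditionally independent replicas satisfy $\E|Z_1-Z_2|\ge\E|Z_1|\ge c_2\sqrt h$. Take $\theta=\chi c_2\sqrt h/2$, keep the definition of $X_l$, and put $D_l=\theta+\max_iZ^*_{l,i}$. Then Eq.~\eqref{eq:XD} holds. The quantity $d_l$ now depends on the replica, and Eq.~\eqref{eq:recursion} holds whenever it is bounded by $\theta$ for each replica.

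Let $u(t)=u_j$ on $[t_j,t_{j+1})$ and work on $\{\Xi\le C_0\}$. Suppose that $|v_t-v_0-u(t)|\le2C_0$ up to time $t_l$. Gronwall's inequality bounds every replica on the next segment by $C(1+\max_j|u_j|)$. For small $c_0$ and $h$, its drift therefore satisfies $\int_{t_l}^{t_{l+1}}|b_t|\,\dd t+|u_{l+1}-u_l|\le\theta$. Hence $|e_{l+1}|\le\Xi$, and inside the segment every replica stays within $|e_l|+D_l\le2C_0$ of $v_0+u_l$. This closes the induction.

Extend $\gamma$ by zero to negative times. We have shown that
\[
\widehat y_l=h\sum_{j\le l}\overline\gamma_{l-j}u_j+O(1)-Z_{l,1}/h,\qquad
\overline\gamma_j=\frac1{h^2}\int_0^h\!\!\int_0^h\gamma(t_j+x-y)\,\dd x\,\dd y.
\]
This is Eq.~\eqref{eq:decomposition} with $\overline\gamma_j$ in place of $\gamma_j$. The cancellation from Eq.~\eqref{eq:golay} holds for any sequence. For $j\ge1$ we have $|\overline\gamma_j-\gamma(t_j)|\le Ch^{\min(s,1)}\le C(nh)^s$. Thus the estimates in Eqs.~\eqref{eq:decoded} and~\eqref{eq:coded_bound} remain valid, and the error is at most $CL^{-s/(2s+4)}$.

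For the lower bounds, define $Q_n$ using the time intervals $I_k=[t_l-knh,t_l-(k-1)nh]$. The proof of Eq.~\eqref{eq:QY} is unchanged. Assume $nh\le T_0/2$, and in the proof of Proposition~\ref{prop:information} use only the bumps with $k\ge2$. For $t\in[t_l,t_{l+1}]$, the convolution $(\varphi_k*v)(t)$ then depends only on the stored path. Since $\int\varphi_k=0$,
\[
|(\varphi_k*v)(t)|\le nh\big(\osc_{I_{k-1}}v+\osc_{I_k}v\big).
\]
Given the past, changing $\omega_k$ changes the drift by a bounded deterministic function. Girsanov's theorem and uniqueness for Lipschitz coefficients bound the conditional divergence by
\[
\frac{\beta^2}{2\sigma_-^2}\int_{t_l}^{t_{l+1}}(\varphi_k*v)(t)^2\,\dd t.
\]
Summing over $k$ gives at most $2\beta^2h(nh)^2Q_n(v)/\sigma_-^2$. Proposition~\ref{prop:information} therefore holds for the exact dynamics.

For an arbitrary design, all stored paths satisfy $\sum_kY_k^2\le4n\sum_{q\le B}(Z_q^*)^2=O_{\Pp}(n)$, by truncation and Markov's inequality. Take $\mathcal I=Cn$ and $n=\lceil L^{1-1/(2s+4)}\rceil$. Both terms in the minimum in Eq.~\eqref{eq:information} then have order $L^{-s/(2s+4)}$. For a prescribed design, Doob's inequality gives $\E\sum_kY_k^2\le C$ along every branch of the truncated run. Taking $\mathcal I=C$ and $n=\lfloor T_0/(2h)\rfloor$ gives $\mathcal R^{\rm ex}_{\rm pre}\ge c$.
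\end{proof}

\end{document}
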